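\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\UIX}{UI(T:X\setminus Y)}
\newcommand{\UIY}{UI(T:Y\setminus X)}
\DeclareMathOperator{\conv}{conv}

\title{The Market Value of Unique Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Information decomposition, unique information, Blackwell order,
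log-optimal portfolio, mixable loss}
\subjclass[2020]{94A15, 94A17, 62B15}

\begin{document}

\begin{abstract}
The unique information $\UIX$ of Bertschinger et al.\ vanishes exactly when
observing $X$ is never better than observing $Y$ in a decision problem
about~$T$. We determine what its positive values mean. Two growth-optimal
investors face a market whose returns depend on~$T$. One observes $X$ and the
other observes~$Y$. We prove that $\UIX$ is the supremum, over all markets, of
the difference of their growth rates. This holds for all standard Borel state
spaces. For finite state spaces we prove more. The supremum is attained by a
market whose assets are the rank-one factors of an optimizer in the definition
of~$UI$. Up to normalization and closure, markets are the only class of decision
problems whose largest advantage always equals~$UI$. Finally, for many
independent repetitions, $UI$ is the exponential rate of the number of attempts
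that $Y$ needs to match one attempt of $X$ in all problems with utilities
in~$[0,1]$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

The \emph{unique information} $\UIX$ was defined by Bertschinger et
al.~\cite{BROJA} as part of the program of Williams and Beer~\cite{WB} to split
the mutual information $I(T:X,Y)$ into unique, shared and synergistic parts. Its
motivation comes from decision theory. If $X$ knows something about $T$ that $Y$
does not, then this knowledge should pay off in some decision problem. By
Blackwell's theorem~\cite{Blackwell}, such a problem exists if and only if
$\UIX>0$. This argument explains when $UI$ vanishes, but it says nothing about
its size.

The size comes from a minimization. Let $P$ be the joint distribution of
$T,X,Y$, and let $\Delta_P$ consist of all joint distributions $Q$ with
$Q(T,X)=P(T,X)$ and $Q(T,Y)=P(T,Y)$. For finite state spaces,
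\begin{equation}
  \label{eq:def}
  \UIX=\min_{Q\in\Delta_P}I_Q(T:X|Y)=H(T|Y)-\max_{Q\in\Delta_P}H_Q(T|X,Y).
\end{equation}
This number is known to bound two operational quantities from above. One is the
one-way secret key rate~\cite{BOJR,RBOJ}. The other is the advantage of $X$ over
$Y$ in a problem with losses in $[0,1]$, which is at most
$\sqrt{UI/2}$~\cite{BOJR,VGS}. Neither bound is an equality in general.
Venkatesh, Gurushankar and Schamberg~\cite{VGS} stress that Blackwell's theorem
leaves the amount of unique information uninterpreted. They suggest reading it
informally as the information that $Y$ must borrow from $T$ in order to
imitate~$X$.

This paper answers the following two questions:
\begin{enumerate}
\item Is there a class of decision problems over which the largest advantage of
  $X$ against $Y$ is exactly $\UIX$?
\item To what extent is this class determined by $UI$?
\end{enumerate}

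Our starting point is an observation of Rauh, Sch\"unemann and
Jost~\cite[Remark~3.2]{RSJ}. At an optimizer $Q^*$ of~\eqref{eq:def} with full
support, the matrices $(Q^*(t|x,y))_{x,y}$ have rank one, so that
$Q^*(t|x,y)=v_x(t)w_y(t)$. We read $v_x(t)$ as the return of an asset $x$ in the
state $t$, and $w_y$ as a vector of state prices. For a market $r$, let $W_r(X)$
be the optimal growth rate of the wealth of an investor who observes~$X$. Our
main result is the identity
\begin{equation}
  \label{eq:main}
  \UIX=\sup_{\text{markets }r}\big(W_r(X)-W_r(Y)\big).
\end{equation}
For finite state spaces, the assets $v_x$ attain the supremum. One bit of unique
information thus means that, in the most favorable market, the ratio of the two
investors' fortunes grows at the long-run rate of one doubling per round.

For constant $Y$, identity~\eqref{eq:main} is classical. Barron and
Cover~\cite{BC} showed that side information increases the growth rate by at
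most $I(T:X)$, and Kelly's horse race~\cite{Kelly} attains this bound. When both
investors have side information, the horse race only yields $I(T:X)-I(T:Y)$.
Identity~\eqref{eq:main} does for $UI$ what Le Cam's randomization
criterion~\cite{LeCam} does for the deficiency. Its proof in the finite case is
short and combines two known tools: Lagrange duality for~\eqref{eq:def}, due to
Makkeh, Theis and Vicente~\cite{MTV}, and the entropy splitting of Csisz\'ar et
al.~\cite{CKLMS}. A formally similar duality, with the variance in place of the
entropy, was found by Bo{\l}botowski and Bouchitt\'e~\cite{BB} for the Zolotarev
distance.

\subsection*{Summary of results and outline}

State spaces are finite, except in Section~\ref{sec:general}.

Section~\ref{sec:markets} introduces markets and \emph{calibrated} decision
problems, in which no signal is worth more than its mutual information with~$T$.
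Every mixable loss is calibrated after rescaling.

Section~\ref{sec:advantage} answers the first question. The largest advantage in
a calibrated problem equals $\UIX$, and it is attained by a market with
$|\Xcal|$ assets (Theorem~\ref{thm:main}). We deduce formulas for shared and
synergistic information, and a pointwise version of $UI$ that is unique for
almost every~$P$.

Section~\ref{sec:uniqueness} answers the second question. Up to normalization,
every market is the only optimal calibrated problem for some~$P$. Consequently,
a class of normalized decision problems represents $UI$ if and only if it is a
dense subclass of the normalized calibrated problems (Theorem~\ref{thm:class}).

Section~\ref{sec:general} proves~\eqref{eq:main} for standard Borel state
spaces, including the case where $UI$ is infinite.

Section~\ref{sec:attempts} treats problems with utilities in $[0,1]$. For $n$
independent repetitions, $Y$ needs $e^{n(UI+o(1))}$ attempts to match one
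attempt of $X$ in all of them, up to a vanishing error.

Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusions}
discusses the results.

\section{Markets and decision problems}
\label{sec:markets}

The state spaces are denoted by $\Tcal,\Xcal,\Ycal$, and states of probability
zero are omitted. Let $\Delta_\Tcal$ be the simplex of distributions on~$\Tcal$.
Logarithms are natural, and $0\log0=0$. Products, quotients, logarithms and
exponentials of vectors in $\Rb^\Tcal$ are taken entrywise. A vector is
\emph{positive} if all of its entries are. We use Gibbs' inequality in the
following form. If $p\in\Delta_\Tcal$ and $v,w\ge0$ satisfy $\ip vw\le1$, then
\begin{equation}
  \label{eq:gibbs}
  \ip p{\log v}+\ip p{\log w}\le-H(p),
  \quad\text{with equality if and only if }p=vw.
\end{equation}

A \emph{decision problem} is a non-empty set $U\subset\Rb^\Tcal$ that is bounded
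above. Each $u\in U$ lists the utilities of one action in the different states.
The \emph{value function} of the problem is $f(p)=\sup_{u\in U}\ip pu$. It is
finite, convex and lower semicontinuous on the polytope $\Delta_\Tcal$, and
hence continuous \cite[Theorem~10.2]{Rock}. Conversely, every continuous convex
function on $\Delta_\Tcal$ is a value function. The optimal expected utility of
an agent who observes $X$, the \emph{gain} due to $X$, and the \emph{advantage}
of $X$ over $Y$ are
\begin{gather*}
  W_f(X)=\sum_xP(x)f\big(P(T|x)\big),\\
  G_f(X)=W_f(X)-f\big(P(T)\big),\qquad A_f=W_f(X)-W_f(Y).
\end{gather*}
Adding a linear function to $f$ changes neither gains nor advantages. We can
therefore \emph{normalize} $f$ so that it vanishes at the vertices
of~$\Delta_\Tcal$.

To compare advantages with information, the unit of utility has to be fixed. We
call $f$ \emph{calibrated} if $G_f(Z)\le I(T:Z)$ for every joint distribution of
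$T$ and a finite random variable $Z$, with any marginal of~$T$. Put
\begin{equation*}
  f^c:=-H-f,\qquad\text{so that}\qquad G_f(Z)+G_{f^c}(Z)=I(T:Z).
\end{equation*}
Then $f$ is calibrated if and only if $f^c$ is convex. In this case $f^c$ is
again a calibrated value function, which we call the \emph{complement} of~$f$.
Let $\Ccal$ be the set of normalized calibrated value functions.

A \emph{market} is a finite family $r=(r_1,\dots,r_m)$ of non-negative vectors
in $\Rb^\Tcal$ whose sum is positive. One unit of wealth invested in asset $i$
returns $r_i(t)$ in the state~$t$. An investor who observes $X$ chooses a
portfolio $b(X)$, that is, a probability vector on the assets. Let
\begin{equation}
  \label{eq:growth}
  W_r(X)=\sup_b\ \Eb\log\sum_ib_i(X)r_i(T).
\end{equation}
This is the optimal exponential growth rate of wealth that is reinvested over
independent rounds \cite[Chapter~16]{CT}. Consider the polytopes
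\begin{equation*}
  K=\conv\{r_1,\dots,r_m\},\qquad
  K^*=\{w\ge0:\ip{r_i}w\le1\text{ for all }i\}.
\end{equation*}
The market is the decision problem $\{\log v:v\in K\text{ positive}\}$. Its
value function is $g(p)=\max_{v\in K}\ip p{\log v}$, and $W_r=W_g$. Dividing the
returns in each state $t$ by $\max_ir_i(t)$ normalizes~$g$.

The next lemma is the entropy splitting of~\cite{CKLMS}, in the language of
markets.

\begin{lemma}
  \label{lem:split}
  Let $g$ be the value function of a market.
  \begin{enumerate}
  \item If $v\in K$, $w\in K^*$ and $\ip vw=1$, then
    \begin{equation*}
      g(vw)=\ip w{v\log v}\qquad\text{and}\qquad g^c(vw)=\ip v{w\log w}.
    \end{equation*}
  \item Every positive $p\in\Delta_\Tcal$ is of the form $vw$ with $v\in K$ and
    $w\in K^*$.
  \item The function $g^c$ is the value function of the market whose assets are
    the vertices of~$K^*$. In particular, $g$ is calibrated.
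  \end{enumerate}
\end{lemma}
\begin{proof}
  (1) Let $p=vw$. By~\eqref{eq:gibbs}, every $v'\in K$ satisfies
  \begin{equation*}
    \ip p{\log v'}\le-H(p)-\ip p{\log w}=\ip p{\log v}.
  \end{equation*}
  Thus $g(p)=\ip p{\log v}$ and $g^c(p)=\ip p{\log w}$.

  (2) A maximizer $v\in K$ of $\ip p{\log v}$ is positive. The derivative in the
  direction $r_i-v$ is $\ip{r_i}{p/v}-1\le0$. Hence $w=p/v$ lies in~$K^*$.

  (3) By~\eqref{eq:gibbs}, $\max_{w\in K^*}\ip p{\log w}\le g^c(p)$. Equality
  holds for positive $p$ by (1) and (2), and then for all $p$ by continuity.
\end{proof}

A vector $a\in\Rb^\Tcal$ \emph{supports} $f$ at $p$ if $\ip qa\le f(q)$ for all
$q\in\Delta_\Tcal$, with equality for $q=p$. The density statement in the next
lemma is a finite-dimensional form of Kalton's characterization of indicator
functions~\cite{Kalton}.

\begin{lemma}
  \label{lem:calibrated}
  \begin{enumerate}
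  \item Let $f$ be calibrated. At each positive $p$, exactly one vector $a_f(p)$
    supports~$f$. It depends continuously on $p$, and
    $a_f(p)+a_{f^c}(p)=\log p$. If $f$ is affine on the segment between two
    positive distributions $p$ and $p'$, then $a_f(p)=a_f(p')$.
  \item The set $\Ccal$ is convex, and it is compact in the uniform norm. The
    normalized value functions of markets are dense in~$\Ccal$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (1) Both $f$ and $f^c$ have supporting vectors at~$p$. The sum of any two of
  them, one for each function, supports $-H$ at $p$ and so equals $\log p$. This
  proves uniqueness. Hence $f$ is differentiable on the relative interior of
  $\Delta_\Tcal$, and $a_f$ is continuous \cite[Theorems~25.1 and~25.5]{Rock}.
  If $f$ is affine on a segment, then a vector that supports $f$ at the midpoint
  also supports it at both ends.

  (2) Let $f$ be calibrated, and let $p,q$ have total variation
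  distance~$\epsilon$. Write $p=(1-\epsilon)s+\epsilon p'$ and
  $q=(1-\epsilon)s+\epsilon q'$ with $s,p',q'\in\Delta_\Tcal$. The number
  $(1-\epsilon)f(s)+\epsilon f(p')-f(p)$ is the gain due to a binary signal, so
  it lies between $0$ and the binary entropy $h(\epsilon)$. The same holds
  for~$q$. Therefore
  \begin{equation}
    \label{eq:equi}
    |f(p)-f(q)|\le\epsilon(\max f-\min f)+h(\epsilon).
  \end{equation}
  Every $f\in\Ccal$ satisfies $-H\le f\le0$. Since $\Ccal$ is clearly closed and
  convex, compactness follows from the Arzel\`a--Ascoli theorem.

  Let $f\in\Ccal$, and let $p_1,p_2,\dots$ be a dense sequence of positive
  distributions. Let $g_m$ be the value function of the market with assets
  $r_j=\exp a_f(p_j)$, $j\le m$. For positive $q$, the vector
  $c=a_f(p_j)+a_{f^c}(q)$ satisfies $\ip pc\le-H(p)$ for all~$p$. Taking $p$
  proportional to $\exp c$ gives $\sum_te^{c(t)}\le1$. Thus
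  $\exp a_{f^c}(q)\in K^*$, and~\eqref{eq:gibbs} yields
  $g_m(q)\le-H(q)-f^c(q)=f(q)$. So $g_1\le g_m\le f$, and $g_m(p_j)=f(p_j)$ for
  $j\le m$. By~\eqref{eq:equi}, the functions $g_m$ are equicontinuous. Hence
  they converge uniformly to $f$, and so do their normalizations.
\end{proof}

\begin{remark}
  \label{rem:mixable}
  A decision problem is \emph{$\eta$-mixable}~\cite{Vovk}, where $\eta>0$, if
  every convex combination of the vectors $\exp(\eta u)$, $u\in U$, is bounded
  above by one of them. Then $\eta f$ is the supremum of the directed family of
  value functions of the markets formed from finitely many of these vectors.
  Hence $\eta f$ is calibrated. The link between mixability and curvature
  relative to the entropy is due to van Erven, Reid and Williamson~\cite{vERW}.
\end{remark}

\section{The largest advantage}
\label{sec:advantage}

This section proves~\eqref{eq:main} for finite state spaces. A
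\emph{factorization} of $Q\in\Delta_P$ is a family of non-negative vectors
$v_x,w_y\in\Rb^\Tcal$ such that
\begin{equation}
  \label{eq:factor}
  \ip{v_x}{w_y}\le1\quad\text{and}\quad Q(t,x,y)=Q(x,y)\,v_x(t)w_y(t)
  \qquad\text{for all }t,x,y.
\end{equation}
The inequality is also required when $Q(x,y)=0$. Note that $v_x(t)>0$ if
$P(t,x)>0$, and that $w_y(t)>0$ if $P(t,y)>0$. The following lemma extends the
rank-one condition of~\cite{RSJ} to the boundary of~$\Delta_P$. It is a form of
the strong duality theorem of~\cite{MTV}.

\begin{lemma}
  \label{lem:factor}
  A distribution $Q\in\Delta_P$ is an optimizer of~\eqref{eq:def} if and only if
  it has a factorization. All optimizers have the same factorizations.
\end{lemma}
\begin{proof}
  Let $(v,w)$ be a factorization of some element of~$\Delta_P$.
  By~\eqref{eq:gibbs}, every $Q\in\Delta_P$ satisfies
  \begin{equation}
    \label{eq:weak}
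    H_Q(T|X,Y)\le-\Eb\log v_X(T)-\Eb\log w_Y(T),
  \end{equation}
  with equality if and only if $(v,w)$ is a factorization of~$Q$. The right-hand
  side is constant on~$\Delta_P$. Hence the optimizers are exactly the elements
  of $\Delta_P$ with the factorization $(v,w)$.

  It remains to find one factorization. All elements of $\Delta_P$ are supported
  on the set $E=\{(t,x,y):P(t,x)P(t,y)>0\}$, and the element $P(t)P(x|t)P(y|t)$
  is positive on~$E$. The function $\sum_EQ(t,x,y)\log Q(t|x,y)$ is convex and
  positively homogeneous on the cone $\Rb_{\ge0}^E$. We minimize it under affine
  constraints that have a solution in the interior of the cone. So Lagrange
  multipliers exist \cite[Theorem~28.2]{Rock}. Write them as $\log v_x(t)$ for
  $P(t,x)>0$ and $\log w_y(t)$ for $P(t,y)>0$, and set the other entries of
  $v_x$ and $w_y$ to zero. An optimizer $Q^*$ then minimizes
  \begin{equation*}
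    L(Q)=\sum_EQ(t,x,y)\log\frac{Q(t|x,y)}{v_x(t)w_y(t)}
  \end{equation*}
  over the whole cone. By homogeneity, the minimum is zero. With
  $z_{xy}=\ip{v_x}{w_y}$,
  \begin{equation*}
    L(Q)=\sum_{x,y:\,z_{xy}>0}Q(x,y)
    \Big(D\big(Q(T|x,y)\,\big\|\,v_xw_y/z_{xy}\big)-\log z_{xy}\Big),
  \end{equation*}
  where $D$ is the relative entropy. From $L\ge0$ we get $z_{xy}\le1$ for all
  $x,y$. From $L(Q^*)=0$ we then get $z_{xy}=1$ and $Q^*(T|x,y)=v_xw_y$ whenever
  $Q^*(x,y)>0$.
\end{proof}

\begin{thm}
  \label{thm:main}
  Let $T,X,Y$ have finite state spaces.
  \begin{enumerate}
  \item Every calibrated decision problem, and in particular every market,
    satisfies $A_f\le\UIX$.
  \item Let $(v,w)$ be a factorization of an optimizer $Q^*$. The market
    $r=(v_x)_{x\in\Xcal}$ satisfies
    \begin{equation*}
      W_r(X)-W_r(Y)=\UIX.
    \end{equation*}
    In this market, an optimal portfolio given $X=x$ puts all wealth on
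    asset~$x$, and an optimal portfolio given $Y=y$ is
    $(Q^*(x|y))_{x\in\Xcal}$.
  \end{enumerate}
\end{thm}
\begin{proof}
  (1) The numbers $W_f(X)$ and $W_f(Y)$ are constant on $\Delta_P$, so we may
  compute them under~$Q^*$. Use the convexity of $f$, and then the calibration
  of $f$ conditionally on each value of~$Y$. This gives
  \begin{equation*}
    W_f(X)\le W_f(X,Y)\le W_f(Y)+I_{Q^*}(T:X|Y).
  \end{equation*}

  (2) The portfolio $Q^*(\cdot|y)$ has the return
  $\tilde v_y=\sum_xQ^*(x|y)v_x\in K$. By~\eqref{eq:factor},
  \begin{equation}
    \label{eq:vtilde}
    w_y\in K^*\qquad\text{and}\qquad\tilde v_yw_y=P(T|y).
  \end{equation}
  By Lemma~\ref{lem:split}(1), this portfolio is optimal given $Y=y$. Thus
  \begin{equation*}
    W_r(Y)=\Eb\log\tilde v_Y(T)=-H(T|Y)-\Eb\log w_Y(T).
  \end{equation*}
  Putting all wealth on asset $X$ shows that $W_r(X)\ge\Eb\log v_X(T)$. Since
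  $Q^*$ attains equality in~\eqref{eq:weak},
  \begin{equation*}
    W_r(X)-W_r(Y)\ge H(T|Y)-H_{Q^*}(T|X,Y)=\UIX.
  \end{equation*}
  By (1), equality holds. In particular, $W_r(X)=\Eb\log v_X(T)$.
\end{proof}

The other terms of the decomposition in~\cite{BROJA} are the shared information
$SI=I(T:X)-\UIX$ and the synergistic information $CI=I(T:X|Y)-\UIX$.

\begin{cor}
  \label{cor:four}
  If a calibrated $f$ maximizes the advantage of $X$ over $Y$, then $f^c$
  maximizes the advantage of $Y$ over~$X$. Moreover,
  \begin{align*}
    SI&=\min_f\big(G_f(Y)+G_{f^c}(X)\big),\\
    CI&=\min_f\big(G_f(X,Y)-G_f(X)+G_{f^c}(X,Y)-G_{f^c}(Y)\big),
  \end{align*}
  where $f$ ranges over all calibrated problems or over all markets.
\end{cor}
\begin{proof}
  By $G_f(Z)+G_{f^c}(Z)=I(T:Z)$, the advantage of $Y$ over $X$ in $f^c$ is
  $A_f+I(T:Y)-I(T:X)$. The two expressions to be minimized are $I(T:X)-A_f$ and
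  $I(T:X|Y)-A_f$.
\end{proof}

These formulas resemble the Hahn decomposition of a difference of two measures.
A market takes the place of a set, and the optimal market is the set on which
$X$ exceeds~$Y$.

Unique information also gives all constraints on the gains of several signals
$X_1,\dots,X_k$ in a common market. Let $X_0$ be constant. For a distribution
$\lambda$ on $\{0,\dots,k\}$, put $X_\lambda=(J,X_J)$, where $J\sim\lambda$ is
independent of all other variables.

\begin{cor}
  \label{cor:region}
  A vector $\gamma\in\Rb^k$ is a limit of gain vectors
  $(G_g(X_1),\dots,G_g(X_k))$ of markets if and only if
  \begin{equation*}
    \sum_{i=1}^k(\lambda_i-\mu_i)\gamma_i\le UI(T:X_\lambda\setminus X_\mu)
    \qquad\text{for all }\lambda,\mu.
  \end{equation*}
\end{cor}
\begin{proof}
  By Lemma~\ref{lem:calibrated}(2), the set of limits is a continuous linear
  image of $\Ccal$, so it is compact and convex. Since
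  $G_f(X_\lambda)=\sum_i\lambda_iG_f(X_i)$, Theorem~\ref{thm:main} identifies
  the right-hand side with the support function of this set at
  $(\lambda_i-\mu_i)_{i\ge1}$. These vectors fill a neighborhood of zero.
\end{proof}

One reason for studying uniqueness of $Q^*$ in~\cite{RSJ} was to assign unique
information to individual outcomes $(t,x,y)$. Two obstacles appear there: $Q^*$
need not be unique, and it can vanish at outcomes that are possible under~$P$.
Both are avoided by the logarithmic ratio of the two investors' returns,
\begin{equation*}
  ui(t,x,y):=\log\frac{v_x(t)}{\tilde v_y(t)}=\log\frac{v_x(t)w_y(t)}{P(t|y)}.
\end{equation*}

\begin{cor}
  \label{cor:local}
  The function $ui$ is finite on the support of every $Q\in\Delta_P$, and its
  expectation under $Q$ is $\UIX$. It does not depend on the chosen
  factorization if some optimizer has full support. The same is true for
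  Lebesgue almost every~$P$.
\end{cor}
\begin{proof}
  The first statement follows from the proof of Theorem~\ref{thm:main}, and the
  second from Lemma~\ref{lem:factor}. For the third, consider the concave
  function $\phi(P')=\max_{Q\in\Delta_{P'}}H_Q(T|X,Y)$, and let $P$ have full
  support. As in~\eqref{eq:weak},
  \begin{equation*}
    \phi(P')\le-\sum_{t,x,y}P'(t,x,y)\log\big(v_x(t)w_y(t)\big)
  \end{equation*}
  for all $P'$, with equality at~$P$. If $\phi$ is differentiable at $P$, this
  determines all products $v_x(t)w_y(t)$. A concave function is differentiable
  almost everywhere.
\end{proof}

\section{Uniqueness of the class of decision problems}
\label{sec:uniqueness}

A smaller or different class of decision problems might lead to the same largest
advantage. This section shows that no market can be left out, except by
approximating it, and that no uncalibrated problem can be added. Fix a positive
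$\pi\in\Delta_\Tcal$.

\begin{thm}
  \label{thm:exposed}
  Let $g$ be the normalized value function of a market. There exists a
  distribution $P$ with finite state spaces and $P(T)=\pi$ such that $g$ is the
  only $f\in\Ccal$ with $A_f=\UIX$.
\end{thm}
\begin{proof}
  For a non-empty set $S$ of assets, let
  \begin{equation*}
    K_S=\conv\{r_i:i\in S\},\qquad
    K^*_S=\{w\in K^*:\ip{r_i}w=1\text{ for all }i\in S\}.
  \end{equation*}
  Let $\Scal$ be the family of those $S$ for which the polytope $K_S^*$ is not
  empty. If $v\in K_S$ and $w\in K_S^*$, then $vw\in\Delta_\Tcal$.

  \emph{Construction of $P$.} Select each $S\in\Scal$ with
  probability~$\epsilon$. Given $S$, draw an asset $i\in S$ and a vertex $w$ of
  $K^*_S$ uniformly and independently. Then draw $T$ from $r_iw$, and put
  $X=(S,i)$ and $Y=(S,w)$. With the remaining probability, put $X=Y=*$ and draw
  $T$ from the distribution that makes $P(T)=\pi$. This is possible for small
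  $\epsilon>0$, because $\pi$ is positive. Let $\Eb_i$ and $\Eb_w$ denote the
  averages over $i$ and $w$ for a given $S$, and let $\bar r=\Eb_ir_i$ and
  $\bar w=\Eb_ww$. Then
  \begin{equation*}
    P\big(T\,|\,X=(S,i)\big)=r_i\bar w,\qquad
    P\big(T\,|\,Y=(S,w)\big)=\bar rw.
  \end{equation*}

  \emph{The market $g$ is optimal.} Let $f\in\Ccal$. On $K_S\times K^*_S$,
  consider
  \begin{equation*}
    d(v,w)=f(vw)-g(vw)=g^c(vw)-f^c(vw).
  \end{equation*}
  By Lemma~\ref{lem:split}(1), $g(vw)$ is affine in $w$ and $g^c(vw)$ is affine
  in~$v$. Hence $d$ is convex in $w$ and concave in $v$, and so
  \begin{equation}
    \label{eq:jensen}
    \Eb_i\,d(r_i,\bar w)\le\Eb_i\Eb_w\,d(r_i,w)\le\Eb_w\,d(\bar r,w).
  \end{equation}
  The outcome $*$ does not contribute to any advantage. Therefore
  \begin{equation*}
    A_f-A_g=\epsilon\sum_{S\in\Scal}
    \big(\Eb_i\,d(r_i,\bar w)-\Eb_w\,d(\bar r,w)\big)\le0.
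  \end{equation*}
  By Theorem~\ref{thm:main}, it follows that $A_g=\UIX$.

  \emph{The case of equality.} Suppose that $A_f=A_g$. Then both inequalities
  in~\eqref{eq:jensen} are equalities, for every~$S$. If Jensen's inequality is
  an equality for some positive weights on finitely many points, then the
  function is affine on their convex hull. So $d(r_i,\cdot)$ is affine on
  $K^*_S$ for each $i\in S$, and $d(\cdot,w_j)$ is affine on $K_S$ for each
  vertex $w_j$ of~$K^*_S$. For convex combinations $v=\sum_i\lambda_ir_i$ and
  $w=\sum_j\mu_jw_j$ we obtain
  \begin{equation*}
    d(v,w)\le\sum_j\mu_jd(v,w_j)=\sum_{i,j}\lambda_i\mu_jd(r_i,w_j)
    =\sum_i\lambda_id(r_i,w)\le d(v,w).
  \end{equation*}
  Thus $d$ is affine in each argument. Consequently, on $K_S\times K^*_S$, the
  function $f(vw)$ is affine in $w$, and $f^c(vw)$ is affine in~$v$.

  \emph{Conclusion.} For positive $p$, Lemma~\ref{lem:calibrated}(1) gives a
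  continuous function
  \begin{equation*}
    c(p):=a_f(p)-a_g(p)=a_{g^c}(p)-a_{f^c}(p).
  \end{equation*}
  Let $v,v'\in K_S$ and $w,w'\in K^*_S$ be positive. The functions $f$ and $g$
  are affine between $vw$ and $vw'$, so $c(vw)=c(vw')$. The functions $f^c$ and
  $g^c$ are affine between $vw'$ and $v'w'$, so $c(vw')=c(v'w')$. Hence $c$ is
  constant on the positive products that come from a single~$S$.

  Every positive $p$ is such a product. Indeed, write $p=vw$ as in
  Lemma~\ref{lem:split}(2), and let $S$ be the support of a portfolio with
  return~$v$. Then $\ip vw=1$ forces $w\in K_S^*$. So $c$ takes only finitely
  many values. It is continuous on a connected set, and therefore constant.
  Since $f(p)-g(p)=\ip p{c(p)}$ for positive $p$, the continuous function $f-g$
  is linear. Both $f$ and $g$ are normalized, so $f=g$.
\end{proof}

\begin{thm}
  \label{thm:class}
  Let $\Tcal$ be finite, and let $\Dcal$ be any set of normalized value
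  functions on~$\Delta_\Tcal$. The following are equivalent:
  \begin{enumerate}
  \item $\sup_{f\in\Dcal}A_f=\UIX$ for every $P$ with finite state spaces and
    $P(T)=\pi$.
  \item $\Dcal$ is a dense subset of~$\Ccal$.
  \end{enumerate}
\end{thm}
\begin{proof}
  Since $A_f$ is continuous in $f$, (2) implies (1) by Theorem~\ref{thm:main}.

  Assume (1), and let $f\in\Dcal$ and $p_0,p_1\in\Delta_\Tcal$. With probability
  $\epsilon$, toss a fair coin $B$, draw $T$ from $p_B$, and put $X=B$ and
  $Y=0$. Otherwise put $X=Y=*$ and draw $T$ so that $P(T)=\pi$, which is
  possible for small~$\epsilon$. Then
  \begin{equation*}
    \epsilon\Big(\frac{f^c(p_0)+f^c(p_1)}2-f^c\Big(\frac{p_0+p_1}2\Big)\Big)
    =I_P(T:X|Y)-A_f\ge\UIX-A_f\ge0.
  \end{equation*}
  So the continuous function $f^c$ is convex, and $\Dcal\subseteq\Ccal$.

  The closure $\overline\Dcal$ is compact by Lemma~\ref{lem:calibrated}(2). For
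  every $P$ as in (1), it therefore contains some $f$ with $A_f=\UIX$. By
  Theorem~\ref{thm:exposed}, it contains the normalized value function of every
  market. These are dense in $\Ccal$, so $\overline\Dcal=\Ccal$.
\end{proof}

\section{The case of general state spaces}
\label{sec:general}

In this section, $\Tcal,\Xcal,\Ycal$ are standard Borel spaces. This includes
the Gaussian case, where $UI$ has recently been computed in closed
form~\cite{Kol,SGP}. As usual, $I_Q(T:X|Y)=D(Q\|Q')$, where $Q'$ has the same
$(T,Y)$- and $(X,Y)$-marginals as $Q$ and makes $T$ and $X$ independent
given~$Y$. We define $\UIX\in[0,\infty]$ as the infimum of this quantity
over~$\Delta_P$. A market consists of finitely many bounded measurable functions
$r_i\ge0$ on $\Tcal$ whose sum is bounded away from zero. The
supremum~\eqref{eq:growth} runs over measurable $b$, and it is finite.

\begin{thm}
  \label{thm:general}
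  For standard Borel state spaces,
  \begin{equation*}
    \UIX=\sup_r\big(W_r(X)-W_r(Y)\big).
  \end{equation*}
  Moreover, the infimum that defines $\UIX$ is attained.
\end{thm}
\begin{proof}
  We first show that every market and every $Q\in\Delta_P$ satisfy
  \begin{equation}
    \label{eq:upper}
    W_r(X)-W_r(Y)\le I_Q(T:X|Y).
  \end{equation}
  Mixing a portfolio with a fraction $\delta$ of the uniform portfolio lowers
  its growth rate by at most $-\log(1-\delta)$. So it suffices to consider
  portfolios $b(X)$ whose entries are bounded away from zero. Put
  $b'(Y)=\Eb_Q[b(X)|Y]$, and let $R$ and $R'$ be the returns of $b(X)$ and
  $b'(Y)$. Their logarithms are bounded, and $\Eb_{Q'}[R|T,Y]=R'$. By the
  Donsker--Varadhan inequality,
  \begin{equation*}
    \Eb_P\log R-\Eb_P\log R'=\Eb_Q\log\frac R{R'}
    \le D(Q\|Q')+\log\Eb_{Q'}\frac R{R'}=I_Q(T:X|Y).
  \end{equation*}
  This proves~\eqref{eq:upper}.

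  Let $A$ be the supremum in the theorem. It remains to find $Q\in\Delta_P$ with
  $I_Q(T:X|Y)\le A$. Identify the state spaces with Borel subsets of
  $\{0,1\}^{\mathbb N}$, and let $T_n,X_n,Y_n$ consist of the first $n$ digits.
  By martingale convergence, there is $k=k(n)\ge n$ such that
  \begin{equation*}
    I(T_n:Y|Y_k)=H(T_n|Y_k)-H(T_n|Y)\le1/n.
  \end{equation*}
  Let $Q_n$ be an optimizer for $(T_n,X_n,Y_k)$, and let $r$ be the market from
  Theorem~\ref{thm:main}(2), with all returns equal to one on null states. Its
  returns depend only on~$T_n$. Inequality~\eqref{eq:upper}, applied to
  $(T_n,Y,Y_k)$, gives $W_r(Y)-W_r(Y_k)\le1/n$. Since $W_r(X_n)\le W_r(X)$,
  \begin{equation*}
    I_{Q_n}(T_n:X_n|Y_k)=W_r(X_n)-W_r(Y_k)\le A+1/n.
  \end{equation*}
  For $j\le l\le n$, the left-hand side is at least
  $H(T_j|Y_k)-H_{Q_n}(T_j|X_n,Y_k)$. Hence
  \begin{equation}
    \label{eq:approx}
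    H(T_j|Y)-H_{Q_n}(T_j|X_l,Y_l)\le A+1/n.
  \end{equation}

  Choose a subsequence along which the distribution of $(T_l,X_l,Y_l)$ under
  $Q_n$ converges for every~$l$. The limits are consistent, so they define a
  distribution $Q$ of three binary sequences. Its $(T,X)$- and $(T,Y)$-marginals
  agree with those of $P$ on cylinder sets, and so $Q\in\Delta_P$. Letting
  $n\to\infty$ and then $l\to\infty$ in~\eqref{eq:approx} gives
  $I_Q(T_j:X|Y)\le A$. Finally, $I_Q(T_j:X|Y)$ is the relative entropy of $Q$
  with respect to $Q'$ on the $\sigma$-algebra generated by $(T_j,X,Y)$.
  Relative entropy is continuous along increasing
  $\sigma$-algebras~\cite{Gray}, so $I_Q(T:X|Y)\le A$.
\end{proof}

\section{The case of bounded utilities}
\label{sec:attempts}

A problem with finitely many actions need not become calibrated after rescaling
(Example~\ref{ex:mse}). Still, the optimal market gives $UI$ an exact meaning
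for such problems, and this meaning does not involve logarithmic utility.

Let the state spaces be finite, and let $(T^n,X^n,Y^n)$ consist of $n$
independent copies of $(T,X,Y)$. Consider a utility function
$u(t^n,a)\in[0,1]$ with finitely many actions~$a$. An agent with $N$
\emph{attempts} submits $N$ actions and receives the utility of the best one. Let
$V_u(Z,N)$ be the optimal expected utility of such an agent who observes~$Z$.

\begin{thm}
  \label{thm:attempts}
  Let the state spaces be finite, let $\rho\ge0$, and put
  $N=\lceil e^{n\rho}\rceil$.
  \begin{enumerate}
  \item If $\rho>\UIX$, then there is a sequence $\epsilon_n\to0$ such that
    $V_u(Y^n,N)\ge V_u(X^n,1)-\epsilon_n$ for all~$u$.
  \item If $\rho<\UIX$, then there are utility functions $u_n$ with values in
    $\{0,1\}$ such that $V_{u_n}(X^n,1)\to1$ and $V_{u_n}(Y^n,N)\to0$.
  \end{enumerate}
\end{thm}
\begin{proof}
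  (1) This is the sampling argument from channel simulation; see for
  example~\cite{HJMR}. Let $Q$ be the $n$-fold product of an optimizer, and let
  $a(x^n)$ be an optimal strategy for~$X^n$. Given $y^n$, draw $N$ independent
  samples from $Q(X^n|y^n)$ and submit their images under~$a$.

  Choose $\UIX<\rho'<\rho$, and put $M=e^{n\rho'}$. Fix $t^n$, $y^n$ and
  $s\in[0,1]$. Let $B=\{x^n:u(t^n,a(x^n))>s\}$, $\alpha=Q(B|t^n,y^n)$ and
  $\beta=Q(B|y^n)$. Let $\gamma$ be the probability under $Q(\cdot|t^n,y^n)$ of
  the set of $x^n$ with $Q(x^n|t^n,y^n)>MQ(x^n|y^n)$. Then
  $\alpha\le\min\{1,M\beta\}+\gamma$. The probability that some sample lies in
  $B$ is at least
  \begin{equation*}
    1-e^{-N\beta}\ge(1-e^{-N/M})\min\{1,M\beta\}\ge\alpha-\gamma-e^{-N/M}.
  \end{equation*}
  Integrating over $s$ and averaging over $(t^n,y^n)$ proves the claim with
  $\epsilon_n=\Eb\gamma+e^{-N/M}$. By the law of large numbers, $\Eb\gamma\to0$.

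  (2) Take $v_x$, $w_y$ and $\tilde v_y$ from the proof of
  Theorem~\ref{thm:main}, and choose $\delta>0$ with $\rho+2\delta<\UIX$. The
  actions are the sequences $a\in\Xcal^n$. Put $u_n(t^n,a)=1$ if
  \begin{equation*}
    \sum_{i=1}^n\log v_{a_i}(t_i)\ge n\big(\Eb\log v_X(T)-\delta\big),
  \end{equation*}
  and $u_n(t^n,a)=0$ otherwise. The action $a=X^n$ succeeds with probability
  tending to one. Likewise, with probability tending to one, the outcome
  $(t^n,y^n)$ satisfies
  $\sum_i\log\tilde v_{y_i}(t_i)\le n(\Eb\log\tilde v_Y(T)+\delta)$. On this
  event, an action $a$ can only succeed if
  \begin{equation*}
    \prod_{i=1}^n\frac{v_{a_i}(t_i)}{\tilde v_{y_i}(t_i)}\ge e^{n(UI-2\delta)}.
  \end{equation*}
  By~\eqref{eq:vtilde}, the conditional expectation of this product given
  $Y^n=y^n$ is at most $\prod_i\ip{v_{a_i}}{w_{y_i}}\le1$. Markov's inequality
  and a union bound give
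  $V_{u_n}(Y^n,N)\le o(1)+Ne^{-n(UI-2\delta)}\to0$.
\end{proof}

\section{Examples}
\label{sec:examples}

\begin{example}[Unique information without a secret key]
  \label{ex:bsc}
  Let $T$ be a uniform bit. Let $X$ be $T$ flipped with probability $\frac14$,
  and let $Y$ be $T$ erased with probability~$\frac34$. As a function of the
  input probability $s$, the difference $I(T:Y)-I(T:X)$ is
  $\frac14h(s)-h(\frac14+\frac s2)+h(\frac14)$, which is concave. So $Y$ is less
  noisy than $X$, and the one-way secret key rate from $T$ to $X$ against $Y$ is
  zero.

  Now consider the market with the two assets $(2,1)$ and $(1,2)$. Betting on
  asset $X$ gives $W_r(X)\ge\frac34\log2$, while
  $W_r(Y)=\frac14\log2+\frac34\log\frac32$. The advantage is therefore at least
  $\frac14\log\frac{32}{27}$. On the other hand, there is $Q\in\Delta_P$ under
  which $X=T$ when $Y$ is not erased, and $X$ is flipped with probability
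  $\frac13$ otherwise. It satisfies
  $I_Q(T:X|Y)=\frac34(\log2-h(\frac13))=\frac14\log\frac{32}{27}$. Hence this
  number is $\UIX$, and the market is optimal.
\end{example}

\begin{example}[Optimizers with full support]
  \label{ex:full}
  If $Q^*$ has full support, then $\ip{v_x}{w_y}=1$ for all $x,y$. Suppose that
  $T$ is binary. Either all $v_x$ coincide, so that there is nothing to decide
  and $\UIX=0$. Or they span $\Rb^2$, so that all $w_y$ coincide and $\UIY=0$.
  This is the dichotomy of \cite[Theorem~4.1]{RSJ}. The ternary counterexample
  \cite[Example~6.1]{RSJ} has the factorization
  \begin{equation*}
    v_0=(1,1,1),\quad v_1=(\tfrac14,\tfrac58,\tfrac{17}8),\quad
    w_0=(\tfrac13,\tfrac13,\tfrac13),\quad w_1=(\tfrac12,\tfrac18,\tfrac38).
  \end{equation*}
  Its optimal market consists of cash and one stock. With three states, such a
  market is neither trivial nor complete, and this is why the dichotomy fails.
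\end{example}

\begin{example}[Binary $T$]
  \label{ex:binary}
  Identify $\Delta_\Tcal$ with $[0,1]$ via $p=P(T=1)$. Since
  $-h''(s)=1/(s(1-s))$, the elements of $\Ccal$ are the functions
  \begin{equation*}
    f(p)=-\int_0^1\min\{(1-s)p,\,s(1-p)\}\,\frac{\varphi(s)\,ds}{s(1-s)}
  \end{equation*}
  with measurable $\varphi:[0,1]\to[0,1]$. Let
  \begin{equation*}
    B_X(s)=\sum_x\min\{(1-s)P(T=1,X=x),\,sP(T=0,X=x)\}
  \end{equation*}
  be the Bayes risk of testing $T$ with error costs $s$ and $1-s$. Maximizing
  $A_f$ over $\varphi$ gives
  \begin{equation*}
    \UIX=\int_0^1\max\{B_Y(s)-B_X(s),\,0\}\,\frac{ds}{s(1-s)}
  \end{equation*}
  for all finite $\Xcal$ and~$\Ycal$. This formula can also be derived from the
  fact that the Blackwell order is a lattice for binary~$T$~\cite{BR}.
\end{example}

\begin{example}[Estimating and guessing]
  \label{ex:mse}
  Let $\Tcal\subset[0,1]$ be finite. Estimating $T$ under squared error has the
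  value function $f(p)=-\operatorname{Var}_p(T)$. By the Cauchy--Schwarz
  inequality, its second derivative in a direction $\xi$ with $\sum_t\xi_t=0$
  satisfies
  \begin{equation*}
    2\Big(\sum_tt\,\xi_t\Big)^2
    \le2\operatorname{Var}_p(T)\sum_t\frac{\xi_t^2}{p_t}
    \le\frac12\sum_t\frac{\xi_t^2}{p_t}.
  \end{equation*}
  So $2f$ is calibrated, and Theorem~\ref{thm:main} gives
  \begin{equation*}
    \Eb\operatorname{Var}(T|Y)-\Eb\operatorname{Var}(T|X)\le\tfrac12\UIX.
  \end{equation*}
  This bound is linear in $UI$, unlike the general bound $\sqrt{UI/2}$. No
  linear bound holds for guessing a uniform bit. If $Y$ is constant and $X$ is
  $T$ flipped with probability $\frac12-\delta$, then the advantage is $\delta$,
  while $\UIX=O(\delta^2)$.
\end{example}

\begin{example}[The exceptional set in Corollary~\ref{cor:local}]
  Let $P$ have full support, with $P(T,X)=P(T,Y)$ and $I(T:X)>0$. The
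  distribution in $\Delta_P$ with $X=Y$ is an optimizer. It has the
  factorization $v_x=1$, $w_y=P(T|y)$, for which $ui=0$. It also has the
  factorization $v_x=P(T|x)$, $w_y=1$, for which
  $ui(t,x,y)=\log P(t|x)-\log P(t|y)$ does not vanish identically.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

The function $UI$ was motivated by decision problems, but its size was defined
by a minimization over auxiliary joint distributions. We have shown that the
size also comes from decision problems. For standard Borel state spaces, $\UIX$
is the supremum of the growth advantage that $X$ gives over $Y$ in a market.
This description needs no auxiliary distribution. It depends only on the
marginals $P(T,X)$ and $P(T,Y)$ because each investor acts alone.

For finite state spaces, an optimizer $Q^*$ lists the portfolios of the investor
who observes $Y$, and its rank-one factors are the assets and the state prices
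of an optimal market. In that case we also proved that $UI$ determines the class
of decision problems up to normalization and closure. Accepting the numerical
values of $UI$ as largest advantages thus amounts to comparing signals in
calibrated problems.

The optimal market depends on~$P$. In an application with a fixed calibrated
problem, $UI$ is an upper bound that need not be attained. For general state
spaces, we have not determined when the supremum is attained, even if infinitely
many assets are allowed.

\end{document}
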